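\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\hL}{\hat{L}}
\newcommand{\bW}{\overline{W}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Slow feature learning in normalized deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

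\begin{document}
\maketitle

\begin{abstract}
We consider the networks of Yu and Spiliopoulos, in which a hidden layer with $N_i$ units is normalized by $1/N_i^{\gamma_i}$, the inner width $N_1$ is fixed and the outer width $N_2$ grows. For $\gamma_2<1$ their limit is a kernel method, and the first layer does not move. We ask whether it ever does. We prove that, for $\gamma_2\in(1/2,1)$ and with the same learning rates, stochastic gradient descent has a second limit after order $N_1^{1-2\gamma_1}N_2^{3-2\gamma_2}$ steps. The first layer $W$ follows the gradient flow of $\frac12\E\Var(Y\mid WX)$, the output tracks $\E[Y\mid WX]$, and every outer unit stays near its initial position. The limit does not depend on the activation function or on the initialization of the outer layer, and $\gamma_1,\gamma_2$ only set its clock. On a dataset of $M$ points on the sphere the same limit holds once $M\ge(\log N_2)^{40d}$, where $d$ is the input dimension, whereas the first layer is frozen for all time if $M\le(\log N_2)^{\beta}$ with $\beta<N_1$. Thus the width needed to stay in the kernel regime is exponential in a power of the sample size. The limit theorem extends to any depth.
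\end{abstract}

\section{Introduction}\label{S:Intro}

A wide neural network is usually described by one of two limits. With the square root normalization it behaves as a kernel method \cite{JGH,COB}, and with the mean-field normalization its hidden units move and learn features \cite{MMN,SS}. Yu and Spiliopoulos \cite{YS21,YS} studied the normalizations in between. Their model with two hidden layers is
\begin{equation}\label{Eq:NN}
g_\theta(x)=\frac{1}{N_2^{\gamma_2}}\sum_{i=1}^{N_2}C^i\,\sigma\Big(\frac{1}{N_1^{\gamma_1}}\sum_{j=1}^{N_1}W^{2,j,i}\sigma(W^{1,j}x)\Big),\qquad x\in\R^d .
\end{equation}
We write $W^1$ for the $N_1\times d$ matrix with rows $W^{1,j}$. For data $(X,Y)\sim\pi$ the loss is $L(\theta)=\frac12\E(Y-g_\theta(X))^2$. At step $k$, stochastic gradient descent (SGD) draws a sample $(x_k,y_k)$ and updates each parameter $p$ by
\begin{equation}\label{Eq:SGD}
p_{k+1}=p_k+\alpha_p\,\big(y_k-g_{\theta_k}(x_k)\big)\,\partial_pg_{\theta_k}(x_k).
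\end{equation}
The learning rates prescribed in \cite{YS} are
\begin{equation}\label{Eq:Rates}
\alpha_C=N_2^{2\gamma_2-2},\qquad \alpha_{W,2}=N_1^{2\gamma_1-1}N_2^{2\gamma_2-2},\qquad \alpha_{W,1}=N_1^{2\gamma_1-1}N_2^{2\gamma_2-3}.
\end{equation}

For a fixed dataset, fixed $N_1$ and $k=O(N_2)$ steps, \cite{YS} expands the output as $N_2\to\infty$. The leading term solves a linear equation whose kernel has one summand for each group of parameters. The summand belonging to $W^1$ is in fact zero, because it is built from averages that are linear in the centered weights $C^i_0$. So the network regresses on $N_1$ fixed random projections of the input. If $N_1<d$, these projections discard information that no outer layer can recover.

This raises the question of the present paper. \emph{With the rates \eqref{Eq:Rates} and $\gamma_2<1$, does the first layer ever learn, and if so, what does it learn?}

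The answer is expressed through the best predictor based on a projection $W$ and its loss,
\begin{equation}\label{Eq:R}
f_W(x)=\E[Y\mid WX=Wx],\qquad R(W)=\tfrac12\E\big(Y-f_W(X)\big)^2=\tfrac12\E\Var(Y\mid WX).
\end{equation}
Minimizing $R$ is the minimum average variance criterion of statistical dimension reduction \cite{XTLZ}. We show that, for $N_2\ll k=O(1/\alpha_{W,1})$,
\begin{equation}\label{Eq:Flow}
g_{\theta_k}\approx f_{W^1_k},\qquad W^1_k\approx\bW(\alpha_{W,1}k),\qquad\text{where}\quad \frac{d\bW}{d\tau}=-\nabla R(\bW),\quad \bW(0)=W^1_0 .
\end{equation}
No low-dimensional structure of the target is assumed.

On a finite dataset the outer layer could interpolate the data before the first layer has time to move, and then \eqref{Eq:Flow} would fail. We show that this happens only for very small datasets. A number of samples polylogarithmic in $N_2$ already forces \eqref{Eq:Flow}, although the network then has far more parameters than data.

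Let us compare with earlier work. General linearization bounds \cite{COB,BL} cover times $t=k/N_2$ that are small compared with $N_2^{1-\gamma_2}$, and they extend to all times when the kernel matrix is well conditioned. Our horizon is $t\asymp N_2^{2(1-\gamma_2)}$. It is known that a narrow layer can make the tangent kernel vary \cite{LZB}. Littwin et al.\ \cite{Littwin} derived the infinite-width equations for a network with a bottleneck, on a fixed dataset and a bounded time interval. There the features move at the same speed as the output, and the limit depends on the kernel.

Eliminating the linear part of a regression model is the variable projection method \cite{GP}. The closest work to ours is that of Bietti, Bruna and Pillaud-Vivien \cite{BBP}, who analyze the flow in \eqref{Eq:Flow} for Gaussian multi-index models. They take it as an idealized algorithm in which the link function is refitted at every instant. Pillaud-Vivien and Schertzer \cite{PS} train the link and the projection together in the Gaussian single-index model. Their link follows the $L^2$ gradient flow, so all of its modes relax at rate one. For shallow networks, Marion and Berthier \cite{MB} justify a two-timescale limit with finitely many units and one-dimensional inputs, and \cite{BMZ,GM} study the singular perturbation problem at infinite width for single-index targets. We are not aware of an earlier derivation of \eqref{Eq:Flow} from the training of a neural network, or of a polylogarithmic sample threshold for leaving the kernel regime.

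The usual two-timescale arguments need the fast variable to relax at a uniform rate. Here the kernel of the outer layer is analytic and there is no regularization, so there is no such rate. Moreover, the force on $W^1$ involves the derivative of the fitted function, which the loss does not control. We compare the dissipation of $L$ with that of $R$, in the spirit of Sandier and Serfaty \cite{SaSe}. This comparison needs only the component of the force along $\nabla R$. That direction is an infinitesimal rotation of the input space, so an integration by parts moves the derivative from the network to the data distribution. What remains is a correlation of the residual with a smooth function, and we bound it by the gradient of the outer layer using polynomial inequalities.

Section \ref{S:Main} contains the assumptions and the main results. Section \ref{S:Test} draws consequences for the test error, Section \ref{S:Deep} treats arbitrary depth, and Section \ref{S:Concl} concludes. The proofs are in the appendices. Appendix \ref{A:Apriori} controls the noise of SGD and Appendix \ref{A:Static} collects estimates at a fixed parameter. Appendices \ref{A:Main} and \ref{A:Lazy} prove the main theorems, and Appendices \ref{A:Gauss} and \ref{A:Deep} prove the remaining statements.

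\section{Assumptions and main results}\label{S:Main}

Throughout, $d$, $N_1$, $\gamma_1\in[1/2,1]$ and $\gamma_2\in(1/2,1)$ are fixed. ``With high probability'' means with probability tending to one as $N_2\to\infty$. Matrices carry the Frobenius norm $|\cdot|$.

\begin{assumption}\label{As:Net}
\begin{enumerate}
\item The function $\sigma\in C_b^\infty(\R)$ is real analytic and takes values in $(0,1)$. For some $c_\sigma>0$ we have $\sigma'(z)\ge c_\sigma e^{-|z|/c_\sigma}$ for all $z$, and $|\sigma^{(j)}(0)|\ge c_\sigma^j$ for all odd $j$.
\item We have $1\le N_1<d$, and $W^1_0$ is a fixed matrix of rank $N_1$.
\item The variables $C_0^i$ and $W_0^{2,j,i}$ are independent of each other and of the data. The $C_0^i$ have a common bounded law with mean zero. The $W^{2,j,i}_0$ have a common density, which is supported on an interval $[-b_0,b_0]$ and is bounded away from zero there.
\end{enumerate}
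\end{assumption}

The logistic function and $\frac12+\frac1\pi\arctan$ satisfy the first condition with $c_\sigma=1/4$. A random $W_0^1$ with a density is covered by conditioning on it.

\begin{assumption}\label{As:Data}
Let $f_*(x)=\E[Y\mid X=x]$. One of the following holds.
\begin{itemize}
\item[(S)] $X$ lies on the unit sphere and has a positive $C^\infty$ density $\rho$ with respect to the uniform law $\nu$. The label $Y$ is bounded and $f_*$ is $C^\infty$.
\item[(G)] $X$ has the standard Gaussian law $\nu$, and we put $\rho=1$. All moments of $Y$ are finite, and $f_*$ is $C^\infty$ with all derivatives of polynomial growth.
\end{itemize}
\end{assumption}

We first record that the limit is well defined.

\begin{proposition}\label{P:R}
Under Assumption \ref{As:Data}, $R$ is smooth on the matrices of rank $N_1$, and $\nabla R(W)W^\top=0$. Hence $\bW\,\bW^\top$ is constant along the flow in \eqref{Eq:Flow}, and the flow exists for all $\tau\ge0$.
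\end{proposition}

Our first theorem concerns training on fresh samples.

\begin{theorem}\label{T:Online}
Let Assumptions \ref{As:Net} and \ref{As:Data} hold, and run \eqref{Eq:SGD}--\eqref{Eq:Rates} with independent samples from $\pi$. Fix $T,s,\iota>0$ and put $\mathcal E=(\log N_2)^{-s}$. With high probability, for all $0\le k\le T/\alpha_{W,1}$,
\begin{equation}\label{Eq:MainW}
\big|W^1_k-\bW(\alpha_{W,1}k)\big|\le\mathcal E,\qquad \max_{i,j}\big(|C^i_k-C^i_0|+|W^{2,j,i}_k-W^{2,j,i}_0|\big)\le\frac1{\log N_2},
\end{equation}
and for all $N_2^{1+\iota}\le k\le T/\alpha_{W,1}$,
\begin{equation}\label{Eq:MainL}
\norm{g_{\theta_k}-f_{W^1_k}}_{L^2(\pi)}\le\mathcal E,\qquad \big|L(\theta_k)-R\big(\bW(\alpha_{W,1}k)\big)\big|\le\mathcal E .
\end{equation}
\end{theorem}

The second theorem concerns the setting of \cite{YS}, where SGD passes repeatedly over a finite dataset. The functions $L$, $R$ and $f_W$ still refer to $\pi$, so $L$ is the test loss.

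\begin{theorem}\label{T:Finite}
Let Assumption \ref{As:Net} and case (S) of Assumption \ref{As:Data} hold. Draw $M=M(N_2)$ independent points from $\pi$, and run \eqref{Eq:SGD}--\eqref{Eq:Rates} with samples chosen independently and uniformly among them.

\smallskip\noindent Case 1. If $M\ge(\log N_2)^{40d}$, then the conclusions of Theorem \ref{T:Online} hold with $\mathcal E=(\log N_2)^{-s}+M^{-1/5}$.

\smallskip\noindent Case 2. If $M\le(\log N_2)^\beta$ for a fixed $\beta<N_1$, then with high probability the training loss tends to zero as $k\to\infty$ and
\[
\sup_{k\ge0}|W^1_k-W^1_0|\le N_2^{-(1-\gamma_2)/2}.
\]
In particular, $\inf_kL(\theta_k)\ge R(W^1_0)-o(1)$.
\end{theorem}

\begin{remark}
Suppose that $\nabla R(W_0^1)\neq0$. Read in terms of the width, Theorem \ref{T:Finite} says that the first layer stays frozen if $N_2\ge\exp(M^{1/\beta})$, and moves by order one if $N_2\le\exp(M^{1/(40d)})$. No polynomial overparametrization keeps the network in the kernel regime. This is so even for a linear target. If $X$ is uniform on the sphere, $f_*(x)=w_*\cdot x$ and $P$ projects onto the row space of $W$, then $R(W)=\frac12\E Y^2-|Pw_*|^2/(2d)$. Its gradient vanishes only when $Pw_*\in\{0,w_*\}$.
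\end{remark}

\section{Consequences for the test error}\label{S:Test}

A network with first layer $W^1_0$ has test loss at least $R(W_0^1)$, whatever its outer layer. The theorems give the exact time at which SGD goes below this barrier. Let $R_\infty=\lim_{\tau\to\infty}R(\bW(\tau))$.

\begin{corollary}\label{C:Hit}
In the setting of Theorem \ref{T:Online}, or of Case 1 of Theorem \ref{T:Finite}, let $R_\infty<\ell<R(W^1_0)$. Let $\tau_\ell$ solve $R(\bW(\tau_\ell))=\ell$. Then, in probability,
\[
\frac{\min\{k:L(\theta_k)\le\ell\}}{N_1^{1-2\gamma_1}N_2^{3-2\gamma_2}}\longrightarrow\tau_\ell .
\]
The constant $\tau_\ell$ depends only on $\ell$, $\pi$ and $W^1_0$.
\end{corollary}

\begin{proof}
The flow is not stationary, so $R(\bW(\cdot))$ is strictly decreasing. The lower bound follows from $L(\theta_k)\ge R(W^1_k)$ and \eqref{Eq:MainW}. The upper bound follows from \eqref{Eq:MainL} with $\iota<2-2\gamma_2$.
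\end{proof}

In \cite{YS} the test accuracy is observed to improve with $\gamma_1$ and $\gamma_2$, and the analysis there relates this to a variance that vanishes with the width. Corollary \ref{C:Hit} exhibits an effect of order one in the same direction. All the normalizations considered here traverse the same learning curve, and larger exponents traverse it faster. The experiments of \cite{YS} use the cross-entropy loss and comparable widths, so our theorems do not apply to them directly.

For Gaussian multi-index models the curve ends at the Bayes risk. For orthonormal rows this property of the flow is due to \cite{BBP}. Appendix \ref{A:Gauss} gives a short proof in our setting.

\begin{corollary}\label{C:Gauss}
In the setting of Theorem \ref{T:Online}, assume (G) and $f_*(x)=\varphi(V^\top x)$, where $V\in\R^{d\times q}$ has orthonormal columns and $W_0^1V$ has rank $q$. Suppose that $q=1$ or that $W^1_0$ has orthonormal rows. Then $R_\infty=\frac12\E\Var(Y\mid X)$. Hence, with high probability, SGD comes within any fixed distance of the Bayes risk in $O(N_2^{3-2\gamma_2})$ steps.
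\end{corollary}

\section{Deep neural networks of arbitrary depth}\label{S:Deep}

Consider $D\ge3$ hidden layers,
\[
H^1=\sigma(W^1x),\qquad H^l=\sigma\big(N_{l-1}^{-\gamma_{l-1}}W^lH^{l-1}\big)\quad(2\le l\le D),\qquad g_\theta(x)=N_D^{-\gamma_D}\,C\cdot H^D .
\]
Let $N_1\le\dots\le N_{D-1}$ be fixed, $N_D\to\infty$ and $\gamma_D\in(1/2,1)$. The rates proposed in \cite[Section 4]{YS} have the form
\[
\alpha_C=N_D^{2\gamma_D-2},\qquad\alpha_{W,D}=N_{D-1}^{2\gamma_{D-1}-1}\alpha_C,\qquad\alpha_{W,l}=\kappa_lN_D^{2\gamma_D-3}\quad(l<D).
\]
The constants $\kappa_l>0$ do not depend on $N_D$, and $\kappa_1=N_1^{2\gamma_1-1}\prod_{l=2}^{D-1}N_l^{2\gamma_l-2}$.

\begin{theorem}\label{T:Deep}
Assume (S), and let Assumption \ref{As:Net} hold with $W^D$ in the role of $W^2$. Let $W_0^2,\dots,W_0^{D-1}$ be fixed injective matrices. Then Theorem \ref{T:Online} and Case 1 of Theorem \ref{T:Finite} hold with $(N_D,W^D)$ in place of $(N_2,W^2)$ and with $40\max\{d,N_{D-1}+1\}$ in place of $40d$. On the same event and for the same steps as in \eqref{Eq:MainW}, $|W^l_k-W^l_0|\le\mathcal E$ for $2\le l<D$.
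\end{theorem}

Thus depth changes only the clock. The middle layers have learning rates of the same order as the first layer, and yet they do not move in the limit.

\section{Conclusions}\label{S:Concl}

With a narrow first layer, the kernel limit for $\gamma_2\in(1/2,1)$ describes only the first stage of training, unless the width is exponential in a power of the sample size. In the second stage the network performs dimension reduction by gradient descent on the conditional variance.

Three limitations should be stated. The exponents $N_1$ and $40d$ in Theorem \ref{T:Finite} do not match, and we have not optimized the second. Our error bounds are logarithmic in the width, and we do not track the dependence of the constants on $d$. Finally, the endpoint $\gamma_2=1/2$ is not covered, because the noise term in our energy estimate is then of order one.

\appendix

\section{Notation and a-priori bounds}\label{A:Apriori}

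Write $m=N_1$, $N=N_2$, $W=W^1$, and
\[
\eps=N^{\gamma_2-1},\qquad\kappa=m^{2\gamma_1-1},\qquad\eta=\alpha_{W,1}=\kappa\eps^2/N,\qquad n=\lceil(\log N)^2\rceil .
\]
Fix $a>0$ with $10a\le\min\{\gamma_2-\frac12,1-\gamma_2,\iota\}$, so that
\begin{equation}\label{Eq:a}
\eps\le N^{-10a},\qquad N^{-1/2}\le\eps N^{-10a}.
\end{equation}
Constants $c,C>0$ may depend on everything except $N$, $M$ and the step, and $N$ is always large. Note that $e^{-cn}$ is smaller than every power of $N$.

Put $u=m^{-1/2}\sigma(Wx)\in(0,1)^m$, so that $|u|\le1$. Put $c^i=C^i$, $v^i=\kappa^{-1/2}(W^{2,j,i})_{j\le m}$ and $\omega^i=(c^i,v^i)$. Then $\theta=(W,\omega)$ and
\[
g_\theta(x)=\frac1{\eps N}\sum_{i=1}^Nc^i\sigma(v^i\cdot u).
\]
The $v_0^i$ lie in $B=[-b,b]^m$, where $b=\kappa^{-1/2}b_0$. We use the norms
\[
\norm{\theta}^2=|W|^2+\frac\kappa N\sum_i|\omega^i|^2,\qquad\norm{\theta}_\infty=|W|+\max_i|\omega^i|,
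\]
and take gradients in $\theta$ with respect to the first. With $r_\theta(x,y)=y-g_\theta(x)$, the algorithm becomes
\begin{equation}\label{Eq:SGD2}
\theta_{k+1}=\theta_k+\eta\,r_{\theta_k}(x_k,y_k)\nabla g_{\theta_k}(x_k).
\end{equation}

Let $\E_\pi$ denote integration against $\pi$, and let $\hE$ denote integration against the law from which SGD samples. Put $\hL=\frac12\hE r_\theta^2$. In Theorem \ref{T:Online} we have $\hE=\E_\pi$, and we set $M=\infty$. For a function $G$ on $\R^m$ let $\norm{G}_N^2=N^{-1}\sum_iG(v^i)^2$. With $G_\theta(v)=\hE[r_\theta\,\sigma(v\cdot u)]$ we have
\begin{equation}\label{Eq:G}
\nabla_{\omega^i}\hL=-\frac1{\kappa\eps}\big(G_\theta(v^i),\,c^i\nabla G_\theta(v^i)\big),\qquad\norm{G_\theta}_N^2\le\kappa\eps^2\norm{\nabla_\omega\hL}^2 .
\end{equation}

\begin{lemma}\label{L:Init}
Divide $B$ into $n^{3m}$ equal cubes. With high probability each cube contains at least $cn^{-3m}N$ of the points $v_0^i$, and $\sup_{W,x}|g_{(W,\omega_0)}(x)|\le N^{-a}$.
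\end{lemma}

\begin{proof}
The first claim follows from Chernoff's bound and a union bound. For fixed $u\in[0,1]^m$, Hoeffding's inequality shows that $|N^{-\gamma_2}\sum_ic_0^i\sigma(v_0^i\cdot u)|>N^{-a}/2$ has probability at most $2\exp(-cN^{18a})$. This expression is $C\sqrt N$-Lipschitz in $u$, so a union bound over a grid of mesh $1/N$ gives the second claim.
\end{proof}

From now on we fix an initialization with these properties. Then $\hL(\theta_0)\le\Lambda-1$ for a constant $\Lambda$. Let $\CK$ be the compact set of matrices whose singular values lie between half the smallest and twice the largest singular value of $W_0$. Define
\[
\CU=\big\{\theta:\ W\in\CK,\ \max_i|\omega^i-\omega^i_0|\le n^{-3},\ \hL(\theta)\le\Lambda\big\},\qquad K=\lfloor T/\eta\rfloor+1,
\]
and let $\zeta=K\wedge\min\{k:\theta_k\notin\CU\}$. Using Proposition \ref{P:R}, which is proved independently in Appendix \ref{SS:Rot}, we modify $R$ away from a neighborhood of $\CK$ so that it is smooth and compactly supported.

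\begin{lemma}\label{L:SGD}
With high probability the following hold for all $0\le j\le k\le\zeta$, and for both $\Phi(\theta)=\hL(\theta)$ and $\Phi(\theta)=R(W)$:
\begin{align}
\Big|\Phi(\theta_k)-\Phi(\theta_j)+\eta\sum_{l=j}^{k-1}\ip{\nabla\Phi(\theta_l),\nabla\hL(\theta_l)}\Big|&\le N^{-a},\label{Eq:Chain}\\
\Big\lVert\theta_k-\theta_0+\eta\sum_{l<k}\nabla\hL(\theta_l)\Big\rVert_\infty&\le\sqrt k\,N^{a-1}\le N^{-a}.\label{Eq:Path}
\end{align}
\end{lemma}

\begin{proof}
We condition on the dataset, if there is one. Let $\Delta_k=\theta_{k+1}-\theta_k$, $r_k=r_{\theta_k}(x_k,y_k)$ and $Z_k=1+|x_k|+|y_k|$. Every moment of $Z_k$ is bounded. Suppose that $\norm{\theta_k}_\infty\le C$. Then $|r_k|\le CZ_k/\eps$ and $\norm{\nabla g_{\theta_k}(x)}_\infty\le C(1+|x|)/\eps$, so
\begin{equation}\label{Eq:Step}
\norm{\Delta_k}_\infty\le C\eps N^{-1}|r_k|Z_k\le CN^{-1}Z_k^2 .
\end{equation}
On the segment from $\theta_k$ to $\theta_{k+1}$, the derivative of order $p\le2$ of $g_\theta(x)$ in the direction $\Delta_k$ is at most $C\eps^{-1}(1+\norm{\Delta_k}_\infty)^{p+1}(1+|x|)^p\norm{\Delta_k}_\infty^p$. Hence, for both choices of $\Phi$,
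\begin{equation}\label{Eq:Taylor}
\big|\Phi(\theta_{k+1})-\Phi(\theta_k)-\ip{\nabla\Phi(\theta_k),\Delta_k}\big|\le CN^{-2}r_k^2Z_k^{10}.
\end{equation}

Let $\E_k$ be the conditional expectation given the past, so that $\E_k\Delta_k=-\eta\nabla\hL(\theta_k)$. For $k<\zeta$ we have $\norm{\nabla\Phi(\theta_k)}\le C/\eps$ and
\[
\E_k[r_k^2Z_k^{10}]\le2\Lambda N^a+C\eps^{-2}\,\E_k\big[Z_k^{12}\,\mathbf 1_{Z_k^{10}>N^a}\big]\le CN^a .
\]
So the conditional mean of \eqref{Eq:Taylor} and the conditional variance of $\ip{\nabla\Phi(\theta_k),\Delta_k}$ are both at most $CN^{a-2}$. By \eqref{Eq:a} we have $K\le CN^{2-20a}$, so their sums over $k<\zeta$ are at most $CN^{-19a}$. The inequalities of Markov and Doob give \eqref{Eq:Chain}.

By \eqref{Eq:Step} and Burkholder's inequality, each coordinate of the martingale $\sum_{l<k\wedge\zeta}(\Delta_l-\E_l\Delta_l)$ has $L^p$ norm at most $C_p\sqrt k/N$, for every $p\ge2$. Take $p>4/a$. Markov's inequality and a union bound over the $O(N)$ coordinates and the $O(N^2)$ values of $k$ give \eqref{Eq:Path}.
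\end{proof}

\section{Estimates at a fixed parameter}\label{A:Static}

We use four classical facts about a cube $Q$ and polynomials of total degree at most $J\geq1$. See \cite{Timan} for the first three and \cite{BG} for the last.
\begin{itemize}
\item[(P1)] (Markov) If $Q$ has side $2b$, then $\sup_Q|\partial_jp|\le b^{-1}J^2\sup_Q|p|$. Also, the absolute values of the coefficients of $p$ sum to at most $C^J\sup_{[-1,1]^m}|p|$.
\item[(P2)] (Jackson) Each $h\in C^s(Q)$ is uniformly within $C_sJ^{-s}\norm{h}_{C^s}$ of such a polynomial.
\item[(P3)] (Bernstein) If $h$ is holomorphic and bounded by $1$ on a fixed complex neighborhood of $Q$, then it is within $Ce^{-cJ}$ of such a polynomial on a smaller fixed neighborhood.
\item[(P4)] (Remez inequality of Brudnyi and Ganzburg) If $Q\subset\R^m$ and $\sup_Q|p|=1$, then $\{|p|\le t^J\}\cap Q$ has volume at most $4mt\,\mathrm{vol}(Q)$.
\end{itemize}

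\subsection{The reduced loss and rotations}\label{SS:Rot}

Let $W^+=W^\top(WW^\top)^{-1}$ and $\psi=\rho f_*$. If $V$ is an $m\times d$ matrix with $VW^\top=0$, then
\begin{equation}\label{Eq:Omega}
V=W\Omega\qquad\text{for the antisymmetric matrix}\qquad\Omega=W^+V-(W^+V)^\top .
\end{equation}

\begin{proof}[Proof of Proposition \ref{P:R}]
Fix $W$ of rank $m$. By \eqref{Eq:Omega}, the map $(A,O)\mapsto AWO$ on $GL(m)\times SO(d)$ is a submersion at the identity. Let $\Pi$ be conditional expectation given $Wx$ under $\nu$. Since $\nu$ is rotation invariant,
\[
R(AWO)=\frac12\E Y^2-\frac12\int\frac{(\Pi[\psi\circ O^\top])^2}{\Pi[\rho\circ O^\top]}\,d\nu .
\]
The denominator is at least $\min\rho>0$, and differentiation under the integral shows that the right side is smooth in $O$. So $R$ is smooth. The right side does not depend on $A$, which gives $\nabla R(W)W^\top=0$. Thus the flow preserves $\bW\,\bW^\top$ and stays in a compact set of matrices of rank $m$.
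\end{proof}

Call a family of smooth functions indexed by $W\in\CK$ \emph{tame} if the derivatives of each order have polynomial growth, uniformly in $W$. Call a family of functions of $x$ \emph{regular} if it has the form $H_W(Wx)$ with $(H_W)$ tame on $\R^m$. In case (S) we extend $f_*$ and $\log\rho$ to smooth compactly supported functions on $\R^d$.

\begin{lemma}\label{L:Reg}
If $(h_W)$ is tame on $\R^d$, then $x\mapsto\E[h_W(X)\mid WX=Wx]$ is a regular family. In particular $(f_W)$ is regular.
\end{lemma}

\begin{proof}
In case (G) take $H_W(z)=\E\,h_W(W^+z+(I-W^+W)X)$.

In case (S), let $A(z,t)$ be the average of $h_W(W^+z+te)$ over the unit vectors $e\in\ker W$. Under $\nu$, the conditional expectation of $h_W$ given $Wx=z$ is $A(z,(1-|W^+z|^2)^{1/2})$. The function $A$ is smooth and even in $t$, and so is $t^{-1}\partial_tA=\int_0^1(\partial_t^2A)(z,\lambda t)\,d\lambda$. By iteration, $A(z,\sqrt t)$ has bounded derivatives of every order for $0\le t\le1$ and bounded $z$. So this conditional expectation is smooth up to the boundary of the ellipsoid $|W^+z|\le1$, uniformly in $W$. The conditional expectation under $\pi$ is the ratio of two such functions, formed from $\rho h_W$ and from $\rho$, and the denominator is at least $\min\rho$. Map the ellipsoid linearly onto the unit ball and apply a smooth extension operator \cite{Seeley}.
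\end{proof}

Let $\Omega_W$ be the matrix \eqref{Eq:Omega} for $V=\nabla R(W)$, and put $\CD h(x)=\nabla h(x)\cdot\Omega_Wx$. The network depends on $W$ and $x$ only through $Wx$. Therefore
\begin{equation}\label{Eq:Force}
\ip{\nabla_W\hL(\theta),\nabla R(W)}=-\hE[r_\theta\,\CD g_\theta].
\end{equation}
Define the excess loss and a regular family $(\xi_W)$ by
\[
e(\theta)=L(\theta)-R(W)=\tfrac12\E_\pi(f_W-g_\theta)^2,\qquad\xi_W=\E\big[\CD f_*+(f_*-f_W)\CD\log\rho\ \big|\ WX\big].
\]

\begin{lemma}\label{L:Rot}
If $W\in\CK$, then $\big|\E_\pi[r_\theta\,\CD g_\theta]+|\nabla R(W)|^2-\E_\pi[r_\theta\,\xi_W]\big|\le Ce(\theta)$.
\end{lemma}

\begin{proof}
Rotation invariance gives $\int\CD h\,d\nu=0$. So, for every smooth $h$ with derivatives of polynomial growth,
\begin{equation}\label{Eq:IBP}
\E_\pi[(y-h)\CD h]=\int(\psi-\rho h)\CD h\,d\nu=\int\big(\tfrac12h^2\CD\rho-h\CD\psi\big)d\nu .
\end{equation}
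We have $R(We^{t\Omega_W})\le\frac12\E(Y-f_W(e^{t\Omega_W}X))^2$, with equality at $t=0$. Hence the derivatives at $t=0$ agree, that is, $|\nabla R(W)|^2=-\E_\pi[(y-f_W)\CD f_W]$. Apply \eqref{Eq:IBP} to $g_\theta$ and to $f_W$, and subtract. With $\bar r=f_W-g_\theta$,
\[
\E_\pi[r_\theta\,\CD g_\theta]+|\nabla R(W)|^2=\int\bar r\,(\CD\psi-f_W\CD\rho)\,d\nu+\tfrac12\E_\pi[\bar r^2\,\CD\log\rho].
\]
Since $\bar r=\E[r_\theta\mid WX]$, the first term on the right equals $\E_\pi[\bar r\,\xi_W]=\E_\pi[r_\theta\,\xi_W]$. The second is $O(e(\theta))$ because $\CD\log\rho$ is bounded.
\end{proof}

\subsection{What the gradient of the outer layer controls}

The first step of the next proof is the norming set argument from scattered data approximation \cite{JSW}.

\begin{lemma}\label{L:Mom}
Suppose that $\max_i|v^i-v^i_0|\le n^{-3}$. Let $\lambda$ be a signed measure on the unit ball of $\R^m$ with total variation $|\lambda|$. Put $G(v)=\int\sigma(v\cdot u)\,\lambda(du)$ and $\mathcal N=\norm{G}_N+e^{-cn}|\lambda|$, with $c>0$ a small constant. Then
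\begin{equation}\label{Eq:Sup}
\max_i\big(|G(v^i)|+|\nabla G(v^i)|\big)\le Cn^{3m/2+2}\mathcal N .
\end{equation}
Moreover, every odd polynomial $q$ of degree at most $J\le n$ satisfies
\begin{equation}\label{Eq:Mom}
\Big|\int q\,d\lambda\Big|\le n^{CJ}\,\mathcal N\sup_{[-1,1]^m}|q| .
\end{equation}
\end{lemma}

\begin{proof}
All $v^i$ lie in $B'=[-b-n^{-3},b+n^{-3}]^m$. Approximate $\sigma$ on $[-\sqrt m(b+1),\sqrt m(b+1)]$ by a polynomial $\sigma_n$ of degree $n$ as in (P3), and put $p(v)=\int\sigma_n(v\cdot u)\,\lambda(du)$. By Cauchy's estimates,
\begin{equation}\label{Eq:Cauchy}
\sup_{B'}|\partial^\alpha(G-p)|\le C^{j+1}j!\,e^{-cn}|\lambda|,\qquad j=|\alpha| .
\end{equation}
Let $v^*$ maximize $|p|$ on $B'$. By Lemma \ref{L:Init}, at least $cn^{-3m}N$ of the $v^i$ are within $Cn^{-3}$ of $v^*$. By (P1), $|p(v^i)|\ge\frac12|p(v^*)|$ at these points. Hence
\[
\sup_{B'}|p|\le Cn^{3m/2}\norm{p}_N\le Cn^{3m/2}\mathcal N .
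\]
Now (P1) and \eqref{Eq:Cauchy} give \eqref{Eq:Sup}, and also $|\partial^\alpha G(0)|\le n^{Cj}\mathcal N$ for $1\le j\le n$. Finally, $\partial^\alpha G(0)=\sigma^{(j)}(0)\int u^\alpha d\lambda$, and $|\sigma^{(j)}(0)|\ge c_\sigma^j$ for odd $j$. Summing over the monomials of $q$ with the coefficient bound in (P1) gives \eqref{Eq:Mom}.
\end{proof}

\begin{lemma}\label{L:Obs}
Let $(\phi_W)$ be a regular family and let $s>0$. For all $\theta\in\CU$,
\begin{align}
\max_i|\nabla_{\omega^i}\hL|&\le Cn^{3m/2+2}\norm{\nabla_\omega\hL}+N^{-1},\label{Eq:SupGrad}\\
\big|\hE[r_\theta\,\phi_W]\big|&\le Cn^{-s}+N^a\eps\norm{\nabla_\omega\hL}.\label{Eq:Obs}
\end{align}
\end{lemma}

\begin{proof}
Define $\lambda$ by $\int h\,d\lambda=\hE[r_\theta\,h(u)]$. Then $|\lambda|\le\sqrt{2\Lambda}$ and $G=G_\theta$, so \eqref{Eq:SupGrad} follows from \eqref{Eq:G} and \eqref{Eq:Sup}.

For \eqref{Eq:Obs}, write $\phi_W(x)=H_W(Wx)$, and put $J=\lfloor n^{1/4}\rfloor$ and $\ell=(\log J)^{2/3}$. Let $\chi$ be a smooth cutoff that equals one on the unit ball. Define
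\[
\tilde H(u)=\chi(z/\ell)H_W(z),\qquad z=\sigma^{-1}(\sqrt m\,u),
\]
and extend $\tilde H$ by zero. It is smooth, with compact support in $(0,1)^m$. The lower bound on $\sigma'$ gives $\norm{\tilde H}_{C^p}\le C_pe^{C_p\ell}\le C_p'J$ for every $p$.

Apply (P2) to $\tilde H(u)-\tilde H(-u)$ on $[-1,1]^m$ and take the odd part. This gives an odd polynomial $q$ of degree at most $J$, bounded by $CJ$ on that cube, with $|q-\tilde H|\le C_pJ^{1-p}$ on $[0,1]^m$. The cutoff has no effect in case (S). In case (G) it costs at most $Ce^{-c\ell^2}$ in $L^2(\pi)$, which is smaller than every power of $J$. Taking $p$ large, we get $\hE(\phi_W-q(u))^2\le Cn^{-2s}$. Therefore
\[
\big|\hE[r_\theta\,\phi_W]\big|\le Cn^{-s}+\Big|\int q\,d\lambda\Big|.
\]
Since $n^{CJ}=N^{o(1)}$, the claim follows from \eqref{Eq:Mom} and \eqref{Eq:G}.
\end{proof}

\subsection{Sampling error}

Let $M\ge(\log N)^{40d}$, possibly $M=\infty$. We may assume that $s\ge9d$. Put
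\[
\delta=n^{-s}+n^{3d/2}M^{-1/2}.
\]
Since $M\ge cn^{20d}$, we have
\begin{equation}\label{Eq:delta}
N^{-a}\le\delta\le n^{-8d},\qquad\sqrt\delta\le(\log N)^{-s}+o(M^{-1/5}).
\end{equation}
The next lemma rests on the fact that analytic models of polynomially large norm are essentially polynomials of polylogarithmic degree. For kernel methods this observation appears in \cite{Belkin}.

\begin{lemma}\label{L:Samp}
With high probability, $|(\hE-\E_\pi)[r_\theta\,\phi]|\le C\delta$ for all $\theta\in\CU$ and all $\phi\in\{r_\theta,\,g_\theta,\,\CD g_\theta,\,f_W,\,\xi_W\}$.
\end{lemma}

\begin{proof}
There is nothing to prove if $M=\infty$, so we are in case (S). Let $\CP_j$ be the polynomials of degree at most $j$ restricted to the sphere, so that $\dim\CP_j\le Cj^{d-1}$. For $p\in\CP_n$ we have $\CD p\in\CP_n$ and
\begin{equation}\label{Eq:Nik}
\sup|p|\le Cn^{(d-1)/2}\norm{p}_{L^2(\pi)},\qquad\sup|\CD p|\le Cn\sup|p| .
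\end{equation}
The first bound holds because the reproducing kernel of $\CP_n$ in $L^2(\nu)$ equals $\dim\CP_n$ on the diagonal. The second is Bernstein's inequality on great circles.

Let $(p_l)$ be an orthonormal basis of $\CP_{2n}$ in $L^2(\pi)$. The sum $\sum_l\sum_{j=0}^2((\hE-\E_\pi)[y^jp_l])^2$ has mean at most $Cn^{d-1}/M$. With high probability it is at most $n^d/M$, and then
\begin{equation}\label{Eq:Unif}
|(\hE-\E_\pi)[y^jp]|\le n^{d/2}M^{-1/2}\sup|p|\qquad(p\in\CP_{2n},\ 0\le j\le2).
\end{equation}

For $\theta\in\CU$, the function $g_\theta$ is holomorphic and bounded by $C/\eps$ on a fixed complex neighborhood of $[-1,1]^d$. By (P3) it is within $N^{-2}$ in $C^1$ of a polynomial $p$ of degree at most $n$. Since $\hL(\theta)\le\Lambda$, we have $\hE p^2\le C$. By \eqref{Eq:Nik} and \eqref{Eq:Unif}, $\E_\pi p^2\le C+C\delta\,\E_\pi p^2$, and so $\E_\pi p^2\le C$. Thus $\sup|p|\le Cn^{(d-1)/2}$ and $\sup|\CD p|\le Cn^{(d+1)/2}$.

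By (P2), $f_W$ and $\xi_W$ are uniformly within $Cn^{-s-d}$ of elements of $\CP_n$. So each product $r_\theta\phi$ is uniformly within $Cn^{-s}$ of a sum $\sum_{j\le2}y^jq_j$ with $q_j\in\CP_{2n}$ and $\sup|q_j|\le Cn^d$. Apply \eqref{Eq:Unif}.
\end{proof}

\section{Proof of Theorem \ref{T:Online} and of Case 1 of Theorem \ref{T:Finite}}\label{A:Main}

We work on the events of Lemmas \ref{L:SGD} and \ref{L:Samp}, and the rest of the argument is deterministic. Write $g_k$, $\hL_k$, $e_k$ for the values at $\theta_k$. By \eqref{Eq:Chain} with $\Phi=\hL$,
\begin{equation}\label{Eq:Energy}
\hL_k+\eta\sum_{l<k}\norm{\nabla\hL_l}^2\le\Lambda\qquad(k\le\zeta).
\end{equation}

\subsection{The initial layer}

Let $k_0=\lceil N^{1+4a}\rceil$. Then $k_0<K$, $k_0\le N^{1+\iota}$ and $\eta k_0\asymp\eps^2N^{4a}$.

\begin{lemma}\label{L:Layer}
We have $\zeta>k_0$, and $\norm{\theta_k-\theta_0}_\infty\le N^{-a}$ for $k\le k_0$. There is $k_1<k_0$ with $e_{k_1}\le C\delta$.
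\end{lemma}

\begin{proof}
Let $k\le\zeta\wedge k_0$. By \eqref{Eq:Energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{Eq:Length}
\eta\sum_{l<k}\norm{\nabla\hL_l}\le C\eps N^{2a}.
\end{equation}
By \eqref{Eq:a}, the error in \eqref{Eq:Path} is at most $C\eps N^{-7a}$ for these $k$. Together with \eqref{Eq:SupGrad}, this gives $\norm{\theta_k-\theta_0}_\infty\le N^{-a}$. So $\theta_k\in\CU$, and it follows that $\zeta>k_0$.

Let $S_k=-\eta\sum_{l<k}\nabla_\omega\hL_l$. For $k\le k_0$ we have $\norm{\omega_k-\omega_0}\le C\eps N^{2a}$ and $\norm{\omega_k-\omega_0-S_k}\le C\eps N^{-7a}$. Expand in $\omega$ around $\omega_k$, with $W_k$ fixed, and use Lemma \ref{L:Init}. Uniformly in $x$,
\[
g_k=g_{(W_k,\omega_0)}+\ip{\nabla_\omega g_k,\omega_k-\omega_0}+O\big(\eps^{-1}\norm{\omega_k-\omega_0}^2\big)=\ip{\nabla_\omega g_k,S_k}+O(N^{-a}).
\]
Hence $\hE[r_{\theta_k}g_k]=\eta^{-1}\ip{S_{k+1}-S_k,S_k}+O(N^{-a})$. By \eqref{Eq:Energy},
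\[
\sum_{k<k_0}\ip{S_{k+1}-S_k,S_k}=\frac12\norm{S_{k_0}}^2-\frac{\eta^2}2\sum_{k<k_0}\norm{\nabla_\omega\hL_k}^2\ge-\eta\Lambda .
\]
So the average of $\hE[r_{\theta_k}g_k]$ over $k<k_0$ is at least $-CN^{-a}$. By \eqref{Eq:Obs} and \eqref{Eq:Length}, the average of $\hE[r_{\theta_k}f_{W_k}]$ is at most
\[
Cn^{-s}+\frac{CN^a\eps\cdot\eps N^{2a}}{\eta k_0}\le Cn^{-s}+CN^{-a}.
\]
Since $2e_k=\E_\pi[r_{\theta_k}(f_{W_k}-g_k)]$, Lemma \ref{L:Samp} shows that the average of $e_k$ is at most $C\delta$.
\end{proof}

\subsection{Evolution of the excess loss}

Let $F_k=\nabla_W\hL_k-\nabla R(W_k)$ be the error in the force on the first layer. For $k<\zeta$, combine \eqref{Eq:Force} with Lemmas \ref{L:Rot} and \ref{L:Samp}, and then use \eqref{Eq:Obs}. This gives
\begin{equation}\label{Eq:Key}
|\ip{F_k,\nabla R(W_k)}|\le\big|\hE[r_{\theta_k}\xi_{W_k}]\big|+Ce_k+C\delta\le\tfrac12\norm{\nabla_\omega\hL_k}^2+Ce_k+C\delta,
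\end{equation}
where we used $(N^a\eps)^2\le\delta$. We also have the identity
\begin{equation}\label{Eq:Split}
\norm{\nabla\hL_k}^2-\ip{\nabla R(W_k),\nabla_W\hL_k}=\norm{\nabla_\omega\hL_k}^2+|F_k|^2+\ip{F_k,\nabla R(W_k)}.
\end{equation}
Subtract \eqref{Eq:Chain} for $R$ from \eqref{Eq:Chain} for $\hL$, with $j=k_1$. By Lemma \ref{L:Samp}, $\hL_k-R(W_k)=e_k+O(\delta)$ for $k<\zeta$. So \eqref{Eq:Key} and \eqref{Eq:Split} yield
\[
e_k+\eta\sum_{l=k_1}^{k-1}\Big(\tfrac12\norm{\nabla_\omega\hL_l}^2+|F_l|^2\Big)\le C\delta+C\eta\sum_{l=k_1}^{k-1}e_l\qquad(k_1\le k<\zeta).
\]
Since $e_l\ge0$ and $\eta K\le T+1$, the discrete Gr\"onwall lemma gives
\begin{equation}\label{Eq:Gron}
\max_{k_1\le k<\zeta}e_k+\eta\sum_{l=k_1}^{\zeta-1}\big(\norm{\nabla_\omega\hL_l}^2+|F_l|^2\big)\le C\delta .
\end{equation}
The term $l=\zeta-1$ could be included because it is at most $C\eta\eps^{-2}\le C/N$.

\subsection{Identification of the limit}

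Let $k_1\le k\le\zeta$. By \eqref{Eq:Path}, Lemma \ref{L:Layer}, \eqref{Eq:Gron} and the Cauchy--Schwarz inequality,
\[
W_k=W_0-\eta\sum_{l<k}\nabla R(W_l)+O(\sqrt\delta).
\]
The same holds for $k<k_1$ by Lemma \ref{L:Layer}. The points $\bW(\eta k)$ satisfy this relation with error $O(\eta)$, and $\nabla R$ is Lipschitz. Gr\"onwall's lemma gives
\begin{equation}\label{Eq:Track}
|W_k-\bW(\eta k)|\le C\sqrt\delta\qquad(k\le\zeta).
\end{equation}
Similarly, \eqref{Eq:Path}, Lemma \ref{L:Layer}, \eqref{Eq:SupGrad} and \eqref{Eq:Gron} give
\[
\max_i|\omega_k^i-\omega_0^i|\le Cn^{3m/2+2}\sqrt\delta\le Cn^{3m/2+2-4d}=o(n^{-3})\qquad(k\le\zeta),
\]
because $m\le d-1$ and $d\ge2$.

The singular values of $\bW$ are constant, so \eqref{Eq:Track} shows that $W_\zeta\in\CK$. With \eqref{Eq:Energy} we conclude that $\theta_\zeta\in\CU$. Therefore $\zeta=K$. Now \eqref{Eq:MainW} and \eqref{Eq:MainL} follow from \eqref{Eq:Track}, \eqref{Eq:Gron} and $L(\theta_k)=R(W_k)+e_k$, with $C\sqrt\delta$ in place of $\mathcal E$. Since $s$ is arbitrary, \eqref{Eq:delta} removes the constant. \qed

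\section{Proof of Case 2 of Theorem \ref{T:Finite}}\label{A:Lazy}

\subsection{A lower bound for the kernel}

Let $u_1,\dots,u_M$ be the values of $u$ at the data points for $W=W_0$. The projection of $\nu$ on $m$ orthonormal directions has density proportional to $(1-|z|^2)^{(d-m-2)/2}$, and $d-m\ge1$. So the $u_j$ are independent and have a density in $L^{3/2}$.

Take $J=\lceil CM^{1/m}\rceil$ such that the odd polynomials of degree at most $J$ form a space of dimension at least $M$. Since $\beta<m$, we have $J\le n$ and $n^{CJ}=N^{o(1)}$. For each $j$, choose an odd polynomial $q_j$ of degree at most $J$ that vanishes at all $u_l$ with $l\ne j$ and has supremum $1$ on $[-1,1]^m$. We choose it as a measurable function of those points. By (P4) with $t=n^{-3m}$ and H\"older's inequality,
\[
\mathbb P\big(|q_j(u_j)|\le n^{-3mJ}\big)\le Cn^{-m}.
\]
As $M\le n^{m/2}$, with high probability none of these events occurs. We fix such a dataset.

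For $r\in\R^M$, apply \eqref{Eq:Mom} at $\theta_0$ to $q_j$ and $\lambda=M^{-1}\sum_lr_l\delta_{u_l}$. After absorbing the term $e^{-cn}|\lambda|$, we get
\[
\norm{G}_N\ge N^{-o(1)}\max_j|r_j| ,
\]
uniformly in $r$. On the set $\mathcal V=\{\norm{\theta-\theta_0}_\infty\le\sqrt\eps\}$, each number $\sigma(v^i\cdot u_j)$ differs from its value at $\theta_0$ by at most $C\sqrt\eps$. So the same lower bound holds throughout $\mathcal V$. By \eqref{Eq:G},
\begin{equation}\label{Eq:PL}
\eta\norm{\nabla\hL}^2\ge N^{-1}\norm{G_\theta}_N^2\ge2N^{-1-a}\hL\qquad\text{on }\mathcal V .
\end{equation}

\subsection{Convergence of SGD}

The rest is the usual argument for lazy training \cite{COB}. Let $\zeta'$ be the exit time from $\mathcal V$. The $Z_k$ are bounded, so \eqref{Eq:Taylor} and \eqref{Eq:PL} give
\[
\E_k\hL_{k+1}\le(1-2N^{-1-a}+CN^{-2})\hL_k\le(1-N^{-1-a})\hL_k\qquad(k<\zeta').
\]
Hence $\E[\hL_k\mathbf 1_{k<\zeta'}]\le\Lambda(1-N^{-1-a})^k$. By \eqref{Eq:Step},
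\[
\E\sum_{k<\zeta'}\norm{\Delta_k}_\infty\le\frac{C\eps}N\sum_{k\ge0}(1-N^{-1-a})^{k/2}\le C\eps N^a .
\]
So $\mathbb P(\zeta'<\infty)\le C\sqrt\eps N^a\to0$. On $\{\zeta'=\infty\}$ we have $\sum_k\hL_k<\infty$ almost surely, and $\sup_k|W_k-W_0|\le\sqrt\eps$. The last claim follows from $L(\theta_k)\ge R(W_k)$. \qed

\section{Proof of Corollary \ref{C:Gauss}}\label{A:Gauss}

Following \cite{BBP}, we track $\Sigma=V^\top PV$, where $P=W^+W$. Let $Z,Z'$ be jointly Gaussian standard vectors in $\R^q$ with cross-covariance $\Sigma$. Then $R=\frac12\E Y^2-\frac12\Phi(\Sigma)$, where $\Phi(\Sigma)=\E[\varphi(Z)\varphi(Z')]$. By Gaussian interpolation, the gradient of $\Phi$ is
\[
\Gamma=\E[\nabla\varphi(Z)\nabla\varphi(Z')^\top].
\]
It is continuous in $\Sigma$. It is also positive semidefinite, being the second moment matrix of $\E[\nabla\varphi(V^\top X)\mid WX]$.

The differential of $P$ is $W^+dW(I-P)$ plus its transpose. Along the flow this gives
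\[
\dot W=(W^+)^\top V\Gamma V^\top(I-P),\qquad\dot\Sigma=S\Gamma(I-\Sigma)+(I-\Sigma)\Gamma S,\qquad S=V^\top W^+(W^+)^\top V .
\]
Recall that $WW^\top$ is constant. If it is the identity, then $S=\Sigma$. If $q=1$, then $S\ge c\Sigma$. In both cases
\[
\frac d{d\tau}\log\det\Sigma\ge c\,\tr\big(\Gamma(I-\Sigma)\big)\ge0 .
\]
We have $\det\Sigma(0)>0$ and $\det\Sigma\le1$. So along some sequence $\tau\to\infty$, the matrix $\Sigma$ converges to a positive definite $\Sigma_\infty$ at which $\tr(\Gamma(I-\Sigma))=0$.

Let $w$ be an eigenvector of $\Sigma_\infty$ with eigenvalue less than one. Then $\E[\partial_w\varphi(Z)\partial_w\varphi(Z')]=0$ at $\Sigma_\infty$. Expand $\partial_w\varphi$ in orthonormal Hermite polynomials in an eigenbasis of $\Sigma_\infty$, with coefficients $a_\alpha$. This expectation equals $\sum_\alpha a_\alpha^2\prod_j\lambda_j^{\alpha_j}$, and all the eigenvalues $\lambda_j$ are positive. So $\partial_w\varphi=0$. Thus $\varphi$ depends only on the directions with eigenvalue one, along which $Z=Z'$. It follows that $\Phi(\Sigma_\infty)=\E f_*(X)^2$, which gives the value of $R_\infty$. The last claim follows from \eqref{Eq:MainL}. \qed

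\section{Proof of Theorem \ref{T:Deep}}\label{A:Deep}

Put $N=N_D$, $\eps=N^{\gamma_D-1}$, $\kappa=\kappa_1$ and $m'=N_{D-1}$. Let $\theta=(W,U,\omega)$, where $U=(W^2,\dots,W^{D-1})$. Let $v^i$ be the $i$th row of $W^D$ multiplied by $(m')^{1/2-\gamma_{D-1}}$, and let
\[
u=(m')^{-1/2}H^{D-1}=:\Psi_U(Wx).
\]
Add $\sum_{l=2}^{D-1}(\kappa_1/\kappa_l)|W^l|^2$ to $\norm{\theta}^2$, add $|U|$ to $\norm{\theta}_\infty$, and add the condition $|U-U_0|\le n^{-3}$ to $\CU$. Then \eqref{Eq:SGD2} and \eqref{Eq:G} hold as before.

The proofs of Lemmas \ref{L:Init}, \ref{L:SGD}, \ref{L:Mom} and \ref{L:Samp} use only that $u$ is an analytic function of $x$ and of a fixed number of bounded parameters, with $u\in(0,1)^{m'}$ and $|u|\le1$. They hold with $m'$ in place of $m$. Formula \eqref{Eq:Force} and Lemma \ref{L:Rot} use only that the network depends on $(W,x)$ through $Wx$.

In Lemma \ref{L:Obs} we need a new definition of $\tilde H$. Let $B_0\subset\R^m$ be a closed ball containing $Wx$ for all $W\in\CK$ and $|x|=1$. Composing $\sigma^{-1}$ and the pseudo-inverses of the normalized middle matrices gives a left inverse $\Psi_U^{-1}$ of $\Psi_U$. It is jointly smooth for $U$ near $U_0$ and $u$ in a fixed open set $\mathcal O$ with $\Psi_{U_0}(B_0)\subset\mathcal O\subset(0,1)^{m'}$. Take a fixed cutoff $\chi$ that is supported in $\mathcal O$ and equals one near $\Psi_{U_0}(B_0)$, and set $\tilde H=\chi\cdot(H_W\circ\Psi_U^{-1})$. Then $\tilde H(u)=\phi_W(x)$ on the sphere, and $\norm{\tilde H}_{C^p}\le C_p$. The rest of that proof is unchanged.

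In Appendix \ref{A:Main}, the expansion in Lemma \ref{L:Layer} is made with $(W_k,U_k)$ fixed. The right side of \eqref{Eq:Split} gains the nonnegative term $\norm{\nabla_U\hL_k}^2$, which therefore also appears in the sum in \eqref{Eq:Gron}. With \eqref{Eq:Path} this gives $|U_k-U_0|\le C\sqrt\delta$. Finally, let $\bar d=\max\{d,m'+1\}$ and take $s\ge9\bar d$. Then $\delta\le n^{-8\bar d}$, so $n^{3m'/2+2}\sqrt\delta=o(n^{-3})$, and $\zeta=K$ follows as before. \qed

\begin{thebibliography}{99}

\bibitem{Belkin} M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In \emph{Conference on Learning Theory}, 2018.

\bibitem{BMZ} R. Berthier, A. Montanari, and K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055, 2023.

\bibitem{BBP} A. Bietti, J. Bruna, and L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. arXiv:2310.19793, 2023.

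\bibitem{BL} E. Boix-Adser\`a and E. Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.

\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya}, 7, 1973.

\bibitem{COB} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{GM} C. Gerbelot and J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869, 2026.

\bibitem{GP} G. H. Golub and V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.}, 10, 1973.

\bibitem{JGH} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{Advances in Neural Information Processing Systems}, 2018.

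\bibitem{JSW} K. Jetter, J. St\"ockler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. \emph{Math. Comp.}, 68, 1999.

\bibitem{Littwin} E. Littwin, O. Saremi, S. Zhai, V. Thilak, H. Goh, J. M. Susskind, and G. Yang. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

\bibitem{LZB} C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. arXiv:2010.01092, 2020.

\bibitem{MB} P. Marion and R. Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{MMN} S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{Proc. Natl. Acad. Sci. USA}, 115, 2018.

\bibitem{PS} L. Pillaud-Vivien and A. Schertzer. Joint learning in the Gaussian single index model. arXiv:2505.21336, 2025.

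\bibitem{SaSe} E. Sandier and S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg--Landau. \emph{Comm. Pure Appl. Math.}, 57, 2004.

\bibitem{Seeley} R. T. Seeley. Extension of $C^\infty$ functions defined in a half space. \emph{Proc. Amer. Math. Soc.}, 15, 1964.

\bibitem{SS} J. Sirignano and K. Spiliopoulos. Mean field analysis of deep neural networks. \emph{Math. Oper. Res.}, 47, 2022.

\bibitem{Timan} A. F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon Press, 1963.

\bibitem{XTLZ} Y. Xia, H. Tong, W. K. Li, and L.-X. Zhu. An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. Ser. B}, 64, 2002.

\bibitem{YS21} J. Yu and K. Spiliopoulos. Normalization effects on shallow neural networks and related asymptotic expansions. arXiv:2011.10487, 2020.

\bibitem{YS} J. Yu and K. Spiliopoulos. Normalization effects on deep neural networks. arXiv:2209.01018, 2022.

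\end{thebibliography}

\end{document}
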